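# Near-Optimal Error Bounds for Unsupported Linear Queries in Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tightly a private mechanism can bound the error of reconstructed answers to unsupported linear queries. The SMEB mechanism of Mullins, Miklau, and Sheldon gives a bound that is valid only in expectation and can exceed the true error by any amount. We give a mechanism, FMEB, whose bound is valid with high probability and exceeds the true error by $O(\Gamma)$. Here $\Gamma$ is a data-independent quantity, defined by a Schatten-4 factorization and computable by semidefinite programming. For every measured workload and every collection of candidate workloads of rank at most $r$, we prove that at small privacy budgets no mechanism improves on $\Gamma$ by more than a factor $O((\ln er)^{1/4})$.

## 1 Introduction

Many private query release mechanisms measure one workload with noise and infer the answers to others. When a target workload lies outside the span of the measured queries, the inferred answers carry a bias that depends on the private data. An analyst who wants to know whether to trust them needs a private bound on their error.

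Mullins, Miklau, and Sheldon [1] give such a bound for general linear queries. Their main theorem states that SMEB outputs an unbiased estimate of an upper bound on the expected error. The theorem does not say that the estimate is itself an upper bound, and about a fifth of the estimates in their experiments are not. Nor does it limit how loose the bound can be. In related work, AIM [2] reports one-sided confidence bounds for the marginals of its own output, and DP-PQD [3] decides whether the error of a single query is below a threshold. These works do not determine how tight a private error bound can be across a family of workloads.

**Contributions.** We introduce FMEB, which retains the guarantee of SMEB and adds validity with high probability and a two-sided accuracy guarantee (Theorem 2). Our main result is a nearly matching lower bound against all private mechanisms, for every choice of measured and candidate workloads (Theorem 3). When the total count has been measured, the lower bound holds even for mechanisms that may overestimate the error by a large factor. For individual queries it is tight up to a constant (Corollary 1). Theorem 3 requires a budget that is small in terms of the rank. Theorem 4 removes this dependence for a single candidate workload.

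## 2 Preliminaries

A dataset is a vector $x\in\mathbb Z_{\ge0}^n$ of counts. A workload is a matrix with $n$ columns, and its rows are queries. A workload *supports* another if its row space contains that of the other.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{1,1}$ for the sum of absolute entries, and $\Delta_2(\cdot)$ for the largest column norm. For a matrix $L$ with singular values $s_1\ge s_2\ge\cdots$, let $\|L\|_4=(\sum_d s_d^4)^{1/4}$ and $\|L\|_{4,\infty}=\max_d d^{1/4}s_d$. If $L$ has rank at most $r$, then

$$\|L\|_4\le(\ln er)^{1/4}\|L\|_{4,\infty},\qquad \|L\|_F^2\le2\sqrt r\,\|L\|_{4,\infty}^2. \tag{1}$$

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A mechanism is $\rho$-zCDP if, on neighbors, its output distributions have Rényi divergence of order $\lambda$ at most $\rho\lambda$ for all $\lambda>1$.

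**Proposition 1** (zCDP properties; [4])**.** *Adding $\mathcal N(0,s^2I)$ noise to a function of $L_2$ sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. Budgets add under adaptive composition and are preserved by postprocessing. On datasets that differ by $N$ records, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $\rho N^2$ and $\chi^2$ divergence at most $e^{2\rho N^2}-1$.*

### 2.2 Private Query Release

A workload $M$ has been measured as $\tilde y=Mx+b$ with $b\sim\mathcal N(0,\sigma^2I)$, at cost $\rho_0=\Delta_2(M)^2/(2\sigma^2)$. A target workload $Q$ is answered by $QM^+\tilde y$, where $M^+$ is the pseudoinverse. With $P=I-M^+M$, the expected error is

$$Err(Q)=\mathbb E\|Qx-QM^+\tilde y\|=\mathbb E\|QPx-QM^+b\|.$$

SMEB uses a candidate workload $C$ and a decomposition $Q=UM+VC$. It outputs an unbiased estimate of $\beta^{\rm SMEB}_Q=\sigma\|UMM^+\|_F+\beta_C\|V\|_{1,1}$. Here $\beta_C$ is the expected noisy error of a query selected from $C$, plus $\Delta_1\ln|C|/\sqrt\rho$, where $\Delta_1$ is the largest absolute entry of $C$. Lemma 3 and Theorem 3 of [1] give

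$$Err(Q)\le\sigma\|UMM^+\|_F+\|V\|_{1,1}\max_{q\in C}Err(q)\le\beta_Q^{\rm SMEB}. \tag{2}$$

To compare mechanisms we fix the family of workloads they must serve. Split the rows of $C$ into *blocks* $C_1,\dots,C_k$, and let

$$\mathcal F=\{UM+VC_i:\ 1\le i\le k,\ \|V\|\le1,\ U\text{ arbitrary}\}.$$

With one block, $\mathcal F$ contains a multiple of every workload that SMEB handles. Blocks of one row model per-query bounds. Blocks that are marginals model the tables derived from each marginal. Put $B_i=C_iP$ and $r=\max_i\operatorname{rank}B_i$, and assume $r\ge1$.

**Definition 1.** An *error-bound mechanism with budget $\rho$* maps $(x,\tilde y)$ to an output $\omega$ and is $\rho$-zCDP for each fixed $\tilde y$. Its bounds $\hat\beta_Q$ are measurable functions of $(Q,\tilde y,\omega)$. For $K\ge1$ and $\alpha\ge 0$, it is *$(K,\alpha)$-accurate* if, for every $x$ and every $Q\in\mathcal F$,

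$$\Pr\big[Err(Q)\le\hat\beta_Q\le K\,Err(Q)+\alpha\big]\ge2/3.$$

The definition also covers estimates in the style of SMEB. If $Err(Q)\le\mathbb E\hat\beta_Q\le K\,Err(Q)+\alpha$ and $\hat\beta_Q$ has mean absolute deviation at most $\alpha$, then $\hat\beta_Q+3\alpha$ is $(K,7\alpha)$-accurate by Markov's inequality.

## 3 Factor-Measure-Estimate Bound (FMEB) Mechanism

SMEB charges every candidate query the error of the worst one. FMEB, shown in Algorithm 1, also estimates the size of the bias $QPx$ directly. It measures a strategy workload, as the Matrix Mechanism [5] does, but chooses the strategy for estimating norms.

A *strategy* is a matrix $R$ with $\Delta_2(R)\le1$ such that $H_R=M^TM/\sigma^2+\rho R^TR$ supports $C$. Define

$$\Gamma=\min_R\ \max_i\ \big\|B_i(H_R^+)^{1/2}\big\|_4. \tag{3}$$

By Schur complements, with $X=R^TR$, the number $\Gamma^2$ is the value of the semidefinite program

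$$\min\ \max_i\|Z_i\|_F\quad\text{s.t.}\quad\begin{pmatrix}Z_i&B_i\\B_i^T&M^TM/\sigma^2+\rho X\end{pmatrix}\succeq0,\quad X\succeq0,\quad X_{jj}\le1.$$

**Example 1.** *Suppose every attribute has $m\ge2$ categories, $M$ is all one-way marginals, and the blocks are the $k$ two-way marginals. For a two-way marginal $Q$, the last term of $\beta_C$ alone contributes at least $(m-1)^2\ln(km^2)/\sqrt\rho$ to $\beta_Q^{\rm SMEB}$. If $k>1$, then $\beta_Q^{\rm SMEB}$ is unbounded over datasets with the same value of $Err(Q)$. In contrast, $\Gamma\le\sqrt{k(m-1)/\rho}$. Appendix B has the details.*

> **Algorithm 1: Factor-Measure-Estimate Bound (FMEB) Mechanism**
>
> **Data:** $x$, $M$, $\tilde y$, $\sigma$, blocks $C_1,\dots,C_k$, budget $\rho$, failure probability $\tau\in(0,1)$
>
> **Result:** Bounds $\hat\beta_Q$
>
> $t\leftarrow\ln(4/\tau)$, and $\Delta\leftarrow$ the largest absolute entry of $CP$
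>
> **factor** $R\leftarrow$ a minimizer in (3), and $H\leftarrow H_R$
>
> **measure** $\tilde z\leftarrow Rx+\mathcal N(0,I/\rho)$, and $\tilde\mu\leftarrow\max_{q\in C}Err(q)+\mathcal N(0,\Delta^2/\rho)$
>
> $\check x\leftarrow H^+(M^T\tilde y/\sigma^2+\rho R^T\tilde z)$
>
> **estimate**, for any $Q=UM+VC$:
>
> - $L\leftarrow QP(H^+)^{1/2}$, and $a_Q\leftarrow\|L\|_4$
> - $\hat e_Q\leftarrow\mathbb E_{\eta\sim\mathcal N(0,\sigma^2I)}\sqrt{\big(\|QP\check x-QM^+\eta\|^2-\|L\|_F^2\big)_+}$
> - $\hat s_Q\leftarrow\sigma\|UMM^+\|_F+\|V\|_{1,1}\,\tilde\mu$
> - $\hat\beta_Q\leftarrow\min\big\{\hat e_Q+7a_Q\sqrt t,\ \ \hat s_Q+\|V\|_{1,1}\Delta\sqrt{2t/\rho}\big\}$

The estimate $\hat e_Q$ adapts the classical debiased estimator for the norm of a Gaussian mean [6, 7]. Averaging over the simulated noise $\eta$ makes it target $Err(Q)$ and uses no private data. The estimate $\hat s_Q$ is that of SMEB with the worst error measured directly. It is useful when every candidate query is already well answered.

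All proofs are in Appendix A.

**Theorem 1.** *Algorithm 1 is an error-bound mechanism with budget $\rho$.*

**Theorem 2.** *For every dataset $x$ and every workload $Q=UM+VC$, the following hold.*

1. *$\mathbb E|\hat e_Q-Err(Q)|\le3a_Q$. Hence $\hat e_Q+3a_Q$ is an unbiased estimate of an upper bound that exceeds $Err(Q)$ by at most $6a_Q$.*
2. *$Err(Q)\le\mathbb E\hat s_Q\le\beta^{\rm SMEB}_Q$.*
3. *With probability at least $1-\tau$,*
$$Err(Q)\le\hat\beta_Q\le\min\Big\{Err(Q)+14a_Q\sqrt t,\ \ \beta_Q^{\rm SMEB}+2\|V\|_{1,1}\Delta\sqrt{2t/\rho}\Big\}.$$

*Moreover, $a_Q\le\Gamma$ for all $Q\in\mathcal F$, so FMEB with $\tau=1/3$ is $(1,23\Gamma)$-accurate.*

## 4 Optimality

Factorization mechanisms are known to be nearly optimal for *answering* linear queries on large datasets [8, 9]. Those lower bounds do not settle our question. An error bound reveals only a norm, perhaps only up to a factor $K$, and a norm can be estimated more accurately than the underlying vector.

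Write $\bar\rho=\rho+\rho_0$. In this section $c>0$ is a sufficiently small absolute constant.

**Theorem 3.** *Suppose that $K=1$ or that $M$ supports the total count query $\mathbf 1^T$. Suppose also that $\bar\rho\le1$ and $K^2\sqrt r\,\bar\rho\ln(e/\rho)\le c$. Then every $(K,\alpha)$-accurate error-bound mechanism with budget $\rho$ satisfies*

$$\alpha\ge\frac{c\,\Gamma}{(\ln er)^{1/4}}.$$

Under these hypotheses, the optimal $\alpha$ therefore lies between $c\Gamma/(\ln er)^{1/4}$ and $23\Gamma$. Neither the gap nor the budget condition involves the domain size or the number of blocks. For $r=1$ the gap is constant, and bounding errors is essentially as costly as answering the queries again.

**Corollary 1.** *Let the blocks be single queries $q_1,\dots,q_k$, assume the hypotheses of Theorem 3, and put $\nu=\max_i\sigma\|q_iM^+\|$. If a mechanism with budget $\rho$ meets Definition 1 for just these $k$ queries, then $\alpha+K\nu\ge c\Gamma$. Consequently, the same budget yields unbiased answers to all $k$ queries, each with standard deviation $O(\alpha+K\nu)$.*

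For one block, a different argument needs no restriction on $r$, $K$, or the row space of $M$.

**Theorem 4.** *If $k=1$ and $\bar\rho\le c$, then for every $K$, every $(K,\alpha)$-accurate error-bound mechanism with budget $\rho$ satisfies $\alpha\ge c\sqrt{\rho/\bar\rho}\;\Gamma/(\ln er)^{3/4}$.*

To prove Theorem 3, we extract a strategy from an arbitrary mechanism. We run the mechanism on a random dataset and form a Fisher information matrix, in the spirit of the van Trees inequality. Privacy implies that this matrix is at most $48H_{R'}$ for some strategy $R'$. Accuracy then bounds every singular value of $B_iH_{R'}^{-1/2}$.

For all but the first few singular values, we embed the vector-in-subspace problem from communication complexity [10, 11]. A square-root lower bound for one-way protocols goes back to [12]. Lemma 3 is a version suited to our setting, and it follows [10, 12] in using hypercontractivity. The proof of Theorem 4 uses a dyadic decomposition in the style of [8].

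## 5 Limitations and Future Work

We have not closed the logarithmic gaps or optimized constants. For several blocks, budgets larger than Theorem 3 allows remain open. The lower bounds are worst case over datasets of unrestricted size, and, apart from Corollary 1, they concern the whole family $\mathcal F$. A short list of workloads fixed in advance can be easier. Theorem 2 assumes that $Q$ is chosen independently of the noise. Like SMEB, FMEB works with explicit matrices over the full domain, and we have not evaluated it empirically.

## A Proofs

We use the following standard facts. Mutual information is written $I(\cdot\,;\cdot)$, and logarithms are natural.

**Proposition 2** (Gaussian inequalities; [6, 13, 14])**.** *Let $g$ be a standard Gaussian vector and $t>0$.*

1. *If $f$ is $a$-Lipschitz, then $\Pr[f(g)>\mathbb Ef(g)+a\sqrt{2t}]\le e^{-t}$.*
2. *$\Pr\big[\,|\|Lg\|^2-\|L\|_F^2|>2\|L\|_4^2\sqrt t+2\|L\|^2t\,\big]\le2e^{-t}$.*
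3. *(Log-Sobolev) For smooth $f>0$, $\ \mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef\le\frac12\mathbb E[\|\nabla f\|^2/f]$.*
4. *(Hypercontractivity) If $g,g'$ are $\varrho$-correlated standard Gaussian vectors and $h\ge0$, then $\mathbb E[h(g)h(g')]\le(\mathbb E\,h(g)^{1+|\varrho|})^{2/(1+|\varrho|)}$.*

### A.1 Guarantees of FMEB

*Proof of Theorem 1.* The map $x\mapsto Rx$ has $L_2$ sensitivity at most 1. Each $Err(q)$ is a 1-Lipschitz function of $qPx$, so $\max_{q\in C}Err(q)$ has sensitivity at most $\Delta$. Each measurement is therefore $\rho/2$-zCDP, and the rest is postprocessing. □

**Lemma 1** (Norm estimation)**.** *Let $y$ be an integrable random vector and $g$ an independent standard Gaussian vector. Put $a=\|L\|_4$ and $\hat e=\mathbb E_y\sqrt{(\|y+Lg\|^2-\|L\|_F^2)_+}$. Then $|\hat e-\mathbb E\|y\||$ has mean at most $3a$. For $t\ge1$, it exceeds $7a\sqrt t$ with probability at most $3e^{-t}$.*

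*Proof.* Put $D=\|Lg\|^2-\|L\|_F^2$ and $A_y=\langle y/\|y\|,Lg\rangle$, with $A_0=0$. Then

$$\|y+Lg\|^2-\|L\|_F^2=\|y\|^2+2\|y\|A_y+D.$$

Deleting $D$ changes the square root of the positive part by at most $\sqrt{|D|}$. Deleting $2\|y\|A_y$ then changes it by at most $2|A_y|$. With $\bar A=\mathbb E_y|A_y|$, we obtain

$$\big|\hat e-\mathbb E\|y\|\big|\le2\bar A+\sqrt{|D|}.$$

Since $\|L\|\le a$, the function $\bar A$ of $g$ is $a$-Lipschitz and has mean at most $a\sqrt{2/\pi}\le0.8a$. Also $\mathbb ED^2=2a^4$. The right side thus has mean at most $(1.6+2^{1/4})a\le3a$.

By Proposition 2(1,2), except with probability $3e^{-t}$ we have $\bar A\le a(0.8+\sqrt{2t})$ and $|D|\le4a^2t$. These give the bound $7a\sqrt t$. □

*Proof of Theorem 2.* The vector $M^T\tilde y/\sigma^2+\rho R^T\tilde z$ has law $\mathcal N(Hx,H)$, and $H$ supports $QP$. Hence $QP\check x$ has the law of $QPx+Lg$. Lemma 1 with $y=QPx-QM^+\eta$ gives part 1. Part 2 is (2).

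For part 3, $|\hat s_Q-\mathbb E\hat s_Q|\le\|V\|_{1,1}\Delta\sqrt{2t/\rho}$ except with probability $e^{-t}$. Combining this with part 2 and the tail bound of Lemma 1 gives the claim, with total failure probability $4e^{-t}=\tau$.

Finally, if $Q=UM+VC_i$ with $\|V\|\le1$, then $QP=VB_i$, so $a_Q\le\Gamma$. Also $14\sqrt{\ln12}<23$. □

### A.2 Two Information Lemmas

The first lemma lets us apply Fisher information to integer data.

**Lemma 2** (Discrete Gaussian inputs)**.** *Let $0<\rho\le1$, $v\ge\ln(e/\rho)$, and $\mu\in\mathbb R$. Let $X$ be integer valued with $\Pr[X=i]\propto e^{-(i-\mu)^2/(2v)}$. Given $X=i$, draw $\omega\sim p_i$, where $\mathrm{KL}(p_i\|p_j)\le\rho(i-j)^2$. Then $\mathbb E\big[(\mathbb E[X-\mu\mid\omega])^2\big]\le14\rho v^2$.*

*Proof.* Poisson summation gives

$$\Theta(\mu):=\sum_{i\in\mathbb Z}e^{-(i-\mu)^2/(2v)}=\sqrt{2\pi v}\Big(1+2\sum_{l\ge1}e^{-2\pi^2vl^2}\cos2\pi l\mu\Big).$$

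Since $v\ge1$, we have $\ln(\max\Theta/\min\Theta)\le e^{-v}\le\rho/e$. Completing the square, for all real $\lambda$,

$$\ln\mathbb Ee^{\lambda(X-\mu)}=\frac{\lambda^2v}2+\ln\frac{\Theta(\mu+\lambda v)}{\Theta(\mu)}\le\frac{\lambda^2v}2+\frac\rho e.$$

Taking $\lambda=\pm v^{-1/2}$ and using $\cosh y\ge1+y^2/2$ gives $\mathbb E(X-\mu)^2\le3v$. For an independent copy $X'$ of $X$, convexity gives

$$I(X;\omega)\le\mathbb E\,\mathrm{KL}(p_X\|p_{X'})\le2\rho\operatorname{Var}X\le6\rho v.$$

Let $D_\omega$ be the KL divergence of the posterior of $X$ from its prior, and let $m_\omega=\mathbb E[X-\mu\mid\omega]$. The Donsker–Varadhan inequality gives $\lambda m_\omega\le D_\omega+\lambda^2v/2+\rho$ for all $\lambda$. At $\lambda=m_\omega/v$ this reads $m_\omega^2\le2v(D_\omega+\rho)$. Hence $\mathbb Em_\omega^2\le2v(6\rho v+\rho)\le14\rho v^2$. □

The second lemma says that a little information about a vector reveals almost nothing about a random subspace containing it.

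**Lemma 3** (Hidden subspace)**.** *Let $G$ be a $d\times m$ standard Gaussian matrix, let $\xi$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, and let $\zeta=G\xi$. Suppose $O$ is conditionally independent of $(G,\xi)$ given $\zeta$, and $I(\zeta;O)\le\epsilon^2\sqrt m$ with $0<\epsilon\le1$. Then the law of $(G,O)$ is within total variation distance $3\sqrt\epsilon$ of the product of its marginals.*

*Proof.* The vector $\zeta$ is standard Gaussian. Fix a value of $O$, and let $f$ be the posterior density of $\zeta$ relative to its prior. The posterior density of $G$ relative to its prior is then $\bar f(G)=\mathbb E_\xi f(G\xi)$. Until the last step, expectations are under the priors.

Put $\Lambda=\epsilon\sqrt m$, $h=\min(f,e^\Lambda)$, $\bar h(G)=\mathbb E_\xi h(G\xi)$, and $\delta=\mathbb E(f-h)$. The function $y\ln y-y+1$ is nonnegative and convex, with slope $\Lambda$ at $e^\Lambda$. It is therefore at least $\Lambda(y-e^\Lambda)_+$, so $\delta\le\mathbb E[f\ln f]/\Lambda$.

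Let $\xi'$ be an independent copy of $\xi$. Given $\xi$ and $\xi'$, the vectors $G\xi$ and $G\xi'$ are $\varrho$-correlated with $\varrho=\langle\xi,\xi'\rangle$. Since $\mathbb Eh^{1+|\varrho|}\le e^{\Lambda|\varrho|}$, Proposition 2(4) gives

$$\mathbb E\bar h^2\le\mathbb Ee^{2\epsilon\sqrt m|\varrho|}\le1+\epsilon\big(\mathbb Ee^{2\sqrt m|\varrho|}-1\big)\le1+\epsilon(2e^2-1)\le1+14\epsilon.$$

The second inequality is convexity. The third holds because $\sqrt m\varrho$ is a normalized sum of independent signs.

As $\mathbb E\bar h=1-\delta$, we get $\mathbb E(\bar h-1)^2\le14\epsilon+2\delta$. Hence $\mathbb E|\bar f-1|\le\delta+\sqrt{14\epsilon+2\delta}$. The average of $\delta$ over $O$ is at most $I(\zeta;O)/\Lambda\le\epsilon$. By Jensen's inequality, the total variation distance is at most $(\epsilon+4\sqrt\epsilon)/2\le3\sqrt\epsilon$. □

### A.3 The General Lower Bound

**Reducing the failure probability.** We use only workloads $VB_i$ with $\|V\|\le1$. They lie in $\mathcal F$, and $Err(VB_i)=\|VB_ix\|$ because $PM^+=0$.

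Repeat the whole experiment $\ell$ times independently, including the measurement of $M$, and take the median bound. This is an error-bound mechanism whose measured workload is $\ell$ copies of $M$. The projection $P$ is unchanged, while $\rho$, $\rho_0$, and every $H_R$ are multiplied by $\ell$. At the price of changing $c$, we may therefore assume that the failure probability on these workloads is at most an absolute constant $\tau\le0.01$, fixed below.

**Parameters.** Let $\Gamma_*>0$ be the infimum of $\max_i\|B_iH_R^{-1/2}\|_{4,\infty}$ over strategies with $H_R\succ0$. By (1), it suffices to prove $\alpha\ge c\Gamma_*$. Fix such a strategy $R$ whose value $\gamma$ is at most $2\Gamma_*$, and write $H=H_R$. For an absolute constant $c_0\le1$, also fixed below, put

$$w=\frac{c_0}{Kr^{1/4}},\qquad\kappa=5wr^{1/4}\gamma,\qquad\theta=\alpha+K\kappa=\alpha+5c_0\gamma.$$

If $c$ is small enough in terms of $c_0$, the hypothesis of Theorem 3 gives

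$$w^2\ge6\bar\rho\ln(e/\rho). \tag{4}$$

**The random dataset.** Draw $u\in\mathbb Z^n$ with probability proportional to $e^{-u^THu/2}$. We need two standard consequences of Poisson summation [15]. First, the characteristic function of $u$ is nonnegative. Second, $\sum_ue^{-(u-\mu)^TH(u-\mu)/2}$ is largest at $\mu=0$, because its Fourier coefficients are nonnegative. The second fact gives $\mathbb Ee^{\langle\lambda,u\rangle}\le e^{\lambda^TH^{-1}\lambda/2}$, and hence $\mathbb Euu^T\preceq H^{-1}$.

With $g$ an independent standard Gaussian vector, let

$$x=N\mathbf 1+u,\qquad z=u+wH^{-1/2}g,\qquad\tilde y=Mx+b.$$

Choose the integer $N$ so that $x$ has a negative entry with probability at most $\tau w$. Run the mechanism on $(x_+,\tilde y)$, where $x_+$ is the positive part of $x$, and let $o=(\tilde y,\omega)$.

Call $\hat\beta_{VB_i}$ *correct* if it lies between $\|VB_ix\|$ and $K\|VB_ix\|+\alpha$. If $V$ is conditionally independent of $o$ given $u$, then the bound is correct with probability at least $1-2\tau$.

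The conditional density $f(z\mid o)$ is a mixture of Gaussians, so it is smooth and positive. Define

$$S=\nabla_z\ln f(z\mid o)=-\mathbb E\big[H(z-u)/w^2\,\big|\,z,o\big],\qquad F=\mathbb E\,SS^T.$$

**Lemma 4** (Extracting a strategy)**.** *There are a matrix $\bar F\succ0$ and a strategy $R'$ with $F\preceq\bar F\preceq48H_{R'}$.*

*Proof.* Given $(z,\tilde y)$, the law of $u$ is proportional to $e^{-\Psi(u)}$, where

$$\Psi(u)=\frac{u^THu}2+\frac{(z-u)^TH(z-u)}{2w^2}+\frac{\|\tilde y-M(N\mathbf 1+u)\|^2}{2\sigma^2}.$$

Let $Y=\nabla\Psi(u)=Hu-H(z-u)/w^2-M^Tb/\sigma^2$, and let $J$ be the second moment matrix of $\mathbb E[Y\mid z,o]$.

Fix $j$, and condition on $z$, $\tilde y$, and all coordinates of $u$ except $u_j$. Then $u_j$ has the law in Lemma 2 for some $\mu$ and $v$, and $Y_j=(u_j-\mu)/v$. Moreover,

$$1/v=\partial_j^2\Psi\le3H_{jj}/w^2\le6\bar\rho/w^2,$$

so $v\ge\ln(e/\rho)$ by (4). Proposition 1 supplies the KL hypothesis of Lemma 2. That lemma and conditional Jensen give $J_{jj}\le14\rho$.

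Now $S=\mathbb E[Y-Hu+M^Tb/\sigma^2\mid z,o]$. Both $Hu$ and $M^Tb/\sigma^2$ have second moment matrix at most $H$. Therefore

$$F\preceq\bar F:=3J+6H=6M^TM/\sigma^2+(3J+6\rho R^TR).$$

Choose $R'$ with $48\rho R'^TR'=3J+6\rho R^TR$. Then $\Delta_2(R')\le1$ and $0\prec\bar F\preceq48H_{R'}$. □

Fix a block $B=B_i\ne0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $B\bar F^{-1/2}$.

**Lemma 5** (Largest singular value)**.** *$\lambda_1^2\le128\tau\gamma^2+192\theta\gamma$.*

*Proof.* Let $V$ be the top left singular vector of $B\bar F^{-1/2}$, written as a row, and let $q=VB$. Then $q\bar F^{-1}q^T=\lambda_1^2$. Put $s=(qH^{-1}q^T)^{1/2}\le\gamma$, and let $\phi_a$ be the density of $\mathcal N(0,a^2)$.

The density $\varphi(y)=\mathbb E\phi_{ws}(y-qu)$ of $qz$ has a nonnegative Fourier transform, so its maximum is $p:=\varphi(0)$. Since $\mathbb E(qz)^2\le2s^2$, we have $\Pr[|qz|\le2s]\ge1/2$. Hence $p\ge1/(8s)$.

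Put $y_0=Nq\mathbf 1$, so that $qx=y_0+qu$. If $M$ supports $\mathbf 1^T$, then $P\mathbf 1=0$. Thus either $y_0=0$ or $K=1$. Let $\mathcal E$ be the event $|\hat\beta_q-|y_0||\le\theta$, which is determined by $o$. In both cases, if $\hat\beta_q$ is correct, then:

- $|qu|\le4ws$ implies $\mathcal E$;
- $\mathcal E$ implies that $qu$ is within $2\theta$ of $0$ or of $-2y_0$.

Given $u$, we have $|qz-qu|\le ws\le\theta$ with probability at least $1/2$. The probability that $qz$ is within $3\theta$ of $0$ or of $-2y_0$ is at most $12\theta p$. The second implication therefore gives

$$\Pr[\mathcal E]\le2\tau+24\theta p. \tag{5}$$

The density of $qz$ restricted to $\mathcal E$ is $\varphi_{\mathcal E}(y)=\mathbb E[1_{\mathcal E}\phi_{ws}(y-qu)]$, which is bounded and continuous. We claim that $\varphi_{\mathcal E}(0)\ge p/2$.

For $|y|>4ws$ we have $\phi_{ws}(y)\le\sqrt2e^{-4}\phi_{\sqrt2ws}(y)$. Also $\mathbb E\phi_{\sqrt2ws}(qu)=(\varphi*\phi_{ws})(0)\le p$. So the event $|qu|>4ws$ contributes at most $0.03p$ to $p=\mathbb E\phi_{ws}(qu)$. The event that $x$ has a negative entry contributes at most $\tau/(\sqrt{2\pi}s)\le0.04p$. For every other $u$, the first implication gives $\Pr[\mathcal E\mid u]\ge1-\tau$. This proves the claim.

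Let $h=\bar F^{-1}q^T$, so that $qh=\lambda_1^2$ and $h^TFh\le\lambda_1^2$. Take $\psi(y)=\tanh(y/\epsilon)$. Integration by parts in $z$ for fixed $o$, followed by Cauchy–Schwarz, gives

$$\lambda_1^2\,\mathbb E[1_{\mathcal E}\psi'(qz)]=-\mathbb E[1_{\mathcal E}\psi(qz)\langle S,h\rangle]\le\lambda_1\sqrt{\Pr[\mathcal E]}.$$

As $\epsilon\to0$, the left side tends to $2\lambda_1^2\varphi_{\mathcal E}(0)\ge\lambda_1^2p$. Thus $\lambda_1^2\le\Pr[\mathcal E]/p^2$. The lemma follows from (5) and $1/p\le8\gamma$. □

**Lemma 6** (Remaining singular values)**.** *There is an absolute constant $c_1$ such that $d^{1/4}\lambda_d\le c_1\theta$ whenever $4\le d\le\operatorname{rank}B$.*

*Proof.* Let $m=\lfloor d/4\rfloor$ and $\epsilon=1/900$, and define $a>0$ by $a^2=2\epsilon^2\sqrt m/d$. Let the columns of $W_d$ be the top $d$ right singular vectors of $B\bar F^{-1/2}$, and put $W=a\bar F^{-1/2}W_d$. Then $\operatorname{tr}(W^TFW)\le a^2d$, and all $d$ singular values of $BW$ are at least $a\lambda_d$.

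Draw $G$, $\xi$, and $\zeta=G\xi$ as in Lemma 3, independently of everything above. Let $z_0=z-W\zeta$ and $O=(z_0,o)$. Given $\zeta$, the density of $O$ is $f(z_0+W\zeta\mid o)$, relative to Lebesgue measure times the law of $o$. Apply Proposition 2(3) in $\zeta$ and integrate over $(z_0,o)$. This gives

$$I(\zeta;O)\le\tfrac12\operatorname{tr}(W^TFW)\le\epsilon^2\sqrt m. \tag{6}$$

Let $G'$ be an independent copy of $G$. By Lemma 3, the laws of $(G,O)$ and $(G',O)$ are within total variation distance $0.1$.

Let $V$ project onto the orthogonal complement of the span of $B(N\mathbf 1+z_0)$ and the columns of $BWG$. Define $V'$ in the same way from $G'$. Both are conditionally independent of $o$ given $u$. Observe that

$$Bx=B(N\mathbf 1+z_0)+BW\zeta-wBH^{-1/2}g.$$

By (1) and Markov's inequality, the last term has norm at most $\kappa$ with probability at least $0.92$.

The projection $V$ annihilates the first two terms, so $\hat\beta_{VB}\le\theta$ with probability at least $0.9$. The bounds $\hat\beta_{VB}$ and $\hat\beta_{V'B}$ are the same function of $(G,O)$ and $(G',O)$, respectively. Hence $\hat\beta_{V'B}\le\theta$ with probability at least $0.8$.

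The projection $V'$ annihilates the first term, so $\hat\beta_{V'B}\ge\|V'BW\zeta\|-\kappa$ with probability at least $0.9$. Therefore

$$\Pr\big[\|V'BW\zeta\|\le2\theta\big]\ge0.7.$$

Let $p_0$ be the probability of the same event when $\zeta$ is drawn independently of $(G',O)$. By data processing and (6),

$$0.7\ln(1/p_0)\le I(\zeta;G',O)+\ln2=I(\zeta;O)+\ln 2\le0.7d.$$

Thus $p_0\ge e^{-d}$.

On the other hand, $V'$ removes at most $m+1$ dimensions. So $V'BW$ has at least $l=d-m-1\ge d/2$ singular values that are at least $a\lambda_d$. The Chernoff bound $\Pr[\chi_l^2\le yl]\le(ey)^{l/2}$ gives

$$e^{-2l}\le p_0\le\Big(\frac{4e\theta^2}{a^2\lambda_d^2\,l}\Big)^{l/2}.$$

Hence $4e^5\theta^2\ge a^2l\lambda_d^2\ge\epsilon^2\sqrt m\,\lambda_d^2$. Since $m\ge d/8$, the lemma follows. □

*Proof of Theorem 3.* By Lemma 4, $H_{R'}^{-1}\preceq48\bar F^{-1}$. Apply Lemma 5 to the first three singular values of each block and Lemma 6 to the rest. This gives

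$$\frac\gamma2\le\Gamma_*\le7\max_i\|B_i\bar F^{-1/2}\|_{4,\infty}\le7\max\Big\{3^{1/4}\sqrt{128\tau\gamma^2+192\theta\gamma},\ c_1\theta\Big\}.$$

With $\tau=10^{-6}$, this forces $\theta\ge c_2\gamma$ for an absolute constant $c_2\in(0,1]$ that does not depend on $c_0$. Take $c_0=c_2/10$. Then $\alpha=\theta-5c_0\gamma\ge c_2\gamma/2\ge c_2\Gamma_*/2$. □

*Proof of Corollary 1.* Jensen's inequality and the triangle inequality give $|q_iPx|\le Err(q_i)\le|q_iPx|+\nu$. For a column vector $V$ with $\|V\|\le1$, the number $\|V\|\hat\beta_{q_i}$ is therefore a $(K,\alpha+K\nu)$-accurate bound for $VB_i$. The proof of Theorem 3 uses only these workloads, so $\alpha+K\nu\ge c\Gamma$.

In Algorithm 1, the answer $q_i\check x$ is unbiased. Writing $q_i=q_iP+q_iM^+M$ and using $MH^+M^T\preceq\sigma^2I$ shows that its standard deviation is at most $\Gamma+\nu$. □

### A.4 The Lower Bound for One Block

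Let $v_1,\dots,v_n$ be the columns of $B=B_1$. Define

$$\delta_d=\min_{\dim E<d}\ \max_j\operatorname{dist}(v_j,E),\qquad\delta=\max_{d\le r}d^{1/4}\delta_d,$$

where $E$ ranges over linear subspaces. Note that $\delta_d>0$ exactly when $d\le r$. Theorem 4 follows by combining the next two lemmas.

**Lemma 7** (Dyadic strategy)**.** *With $h=\lfloor\log_2r\rfloor+1$, we have $\Gamma\le\sqrt2\,h^{3/4}\delta/\sqrt\rho$.*

*Proof.* Let $E_l$ be the sum of minimizing subspaces for $d=1,2,4,\dots,2^l$. Then $E_0=\{0\}$, $\dim E_l\le2^{l+1}$, and $E_h$ contains every column of $B$.

For $0\le l<h$, let $\Pi_l$ project onto $E_{l+1}\cap E_l^\perp$. The columns of $\Pi_lB$ have norm at most $\delta_{2^l}$. Stacking the matrices $\Pi_lB/(\sqrt h\,\delta_{2^l})$ gives a strategy $R$ with $B=LR$ and $LL^T=h\sum_l\delta_{2^l}^2\Pi_l$. Hence

$$\|L\|_4^4\le h^2\sum_{l<h}2^{l+2}\delta_{2^l}^4\le4h^3\delta^4.$$

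Since $\rho RH_R^+R^T\preceq I$, we have $\Gamma\le\|L\|_4/\sqrt\rho$. □

**Lemma 8** (Sparse datasets)**.** *Under the hypotheses of Theorem 4, $\alpha\ge c'\delta/\sqrt{\bar\rho}$ for an absolute constant $c'>0$.*

*Proof.* By the repetition argument of Section A.3, we may assume that the failure probability is at most $10^{-4}$ and that $\bar\rho\le10^{-6}$. The pair $o=(\tilde y,\omega)$ is $\bar\rho$-zCDP. Put $N=\lfloor10^{-3}/\sqrt{\bar\rho}\rfloor\ge1$. Adding $N$ records changes the law of $o$ by at most $3\cdot10^{-6}$ in $\chi^2$ divergence.

Fix $d\le r$, and relabel the columns so that $v_1,\dots,v_d$ span the largest $d$-dimensional volume. Each of these columns is at distance at least $\delta_d$ from the span of the other $d-1$. Otherwise, exchanging it for another column would increase the volume.

For $j\le d$, draw independent Bernoulli variables $A_j,A_j',\eta_j$ of mean $1/2$ and $\xi_j$ of mean $1/\sqrt d$. Set $x_j=NA_j\xi_j\eta_j$, and set $x_j=0$ for $j>d$.

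Given the other coordinates $x_{-j}$, let $p_0$ and $p_1$ be the laws of $o$ when $x_j=0$ and $x_j=N$. The law of $o$ is $p_0$ if $A_j=0$. It is $(1-\vartheta)p_0+\vartheta p_1$ if $A_j=1$, where $\vartheta=1/(2\sqrt d)$. By independence of the coordinates and the inequality $\mathrm{KL}\le\chi^2$,

$$I(A;o)\le\sum_{j\le d}I(A_j;o\mid A_{-j},x_{-j})\le\frac{d\vartheta^2}2\cdot3\cdot10^{-6}.$$

By Pinsker's inequality, $(A,o)$ and $(A',o)$ are within total variation distance $10^{-3}$.

Let $V_A$ project onto the orthogonal complement of $\operatorname{span}\{v_j:A_j=1\}$. Since $V_ABx=0$, we have $\hat\beta_{V_AB}\le\alpha$ except with probability $10^{-4}$. Passing from $A$ to $A'$, and using the validity of $\hat\beta_{V_{A'}B}$, gives

$$\Pr\big[\|V_{A'}Bx\|>\alpha\big]\le0.0012. \tag{7}$$

Now $V_{A'}Bx=NZ$, where $Z=\sum_{j\in T}\eta_jV_{A'}v_j$ and $T=\{j:A_j\xi_j=1,\ A_j'=0\}$. Each vector $V_{A'}v_j$ in this sum has norm at least $\delta_d$. The size of $T$ is binomial with mean $\sqrt d/4\ge1/4$. The Paley–Zygmund inequality gives $|T|\ge\sqrt d/8$ with probability at least $1/20$.

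Condition on everything except $\eta$, and let $Z'$ be $Z$ with each $\eta_j$ replaced by $1-\eta_j$. Then $Z-Z'$ is a sum of fixed vectors with independent signs, so $\mathbb E\|Z-Z'\|^4\le3(\mathbb E\|Z-Z'\|^2)^2$. By Paley–Zygmund again, $\|Z-Z'\|^2\ge|T|\delta_d^2/2$ with probability at least $1/12$. Since $Z$ and $Z'$ have the same law, $\|Z\|^2\ge|T|\delta_d^2/8$ with probability at least $1/24$.

Thus $\|V_{A'}Bx\|\ge Nd^{1/4}\delta_d/8$ with probability at least $1/480>0.0012$. By (7), $\alpha\ge Nd^{1/4}\delta_d/8$. Maximizing over $d$ completes the proof. □

## B Workloads in Example 1

Let $\Pi$ project onto the $m\times m$ tables whose row and column sums vanish. It has rank $(m-1)^2$, and $B_i=\Pi C_i$. The strategy $R=C/\sqrt k$ gives $B_iH_R^+B_i^T\preceq(k/\rho)\Pi$. Hence $\Gamma\le\sqrt{k(m-1)/\rho}$.

Next, suppose $C_1=UM+\sum_iV_iC_i$. We have $MC_1^T\Pi=0$ and $C_iC_1^T\Pi=0$ for $i\ne1$, while $C_1C_1^T$ is a positive multiple of the identity. Multiplying the decomposition on the right by $C_1^T\Pi$ gives $\Pi=V_1\Pi$. The entries of $\Pi$ are at most 1 in absolute value, so

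$$\|V\|_{1,1}\ge\operatorname{tr}(V_1\Pi)=(m-1)^2.$$

Since $|C|=km^2$ and $\Delta_1=1$, the stated contribution to $\beta^{\rm SMEB}_{C_1}$ follows.

Finally, suppose $k>1$. Let $y$ be a nonzero table with entries in $\{0,\pm1\}$ and $\Pi y=y$, and take $x=N(\mathbf 1+C_2^Ty)$ for a positive integer $N$. Then $B_1x=0$, so $Err(C_1)$ does not depend on $N$. However, $B_2x$ grows linearly in $N$, so $\beta^{\rm SMEB}_{C_1}\to\infty$ by (2).
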